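\documentclass[a4paper,abstracton]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\smax}{smax}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On Local Search to Approximate Min-Max Regret Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The min-max regret spanning tree problem with $K$ cost scenarios is hard to approximate within $\cO(\log^{1-\varepsilon}K)$. The best published polynomial-time guarantee, obtained by scenario aggregation, is $\varepsilon K$ for any constant $\varepsilon>0$.

We improve this guarantee to $\cO(\log^{3/2}K)$, independently of the size of the graph. The algorithm is a deterministic polynomial-time local search that replaces at most two edges at a time.
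\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a connected graph with $n$ nodes and $m$ edges, and let $c_1,\dots,c_K\in\mathbb{Q}^E$ be cost scenarios. The regret of a spanning tree $B$ under costs $c$ is $\reg_c(B)=c(B)-opt(c)$, where $opt(c)$ is the cost of a minimum spanning tree. Writing $R_i=\reg_{c_i}$, the min-max regret spanning tree problem is
\[ \OPT=\min_{B}\ \max_{i\in[K]}R_i(B). \]
We study the case where $K$ is part of the input.

A minimum spanning tree for the average scenario, the midpoint solution, is a $K$-approximation (see \cite{ABV09}), and an FPTAS exists for fixed $K$ \cite{ABV07}. Chassein and Goerigk \cite{CG} combined these two ideas. By aggregating to a constant number of scenarios, they obtained $(\varepsilon K)$-approximations for a class of min-max and min-max regret problems. For min-max regret spanning trees we know of no better published guarantee. Kasperski and Zieli\'nski \cite{KZ} excluded a ratio of $\cO(\log^{1-\varepsilon}K)$, unless NP has quasi-polynomial algorithms.

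Much more is known for the min-max criterion with nonnegative costs, where the rounding method of Chekuri, Vondr\'ak and Zenklusen \cite{CVZ} gives $\cO(\log K/\log\log K)$. It uses that edges which cost more than the optimal value can be deleted. For regret this step is not available, as an optimal tree may contain edges whose costs differ by far more than $\OPT$. The spanning tree bounds for ordered weighted averaging in \cite{BGKZ} likewise concern costs rather than regrets.

\begin{table}[htbp]
\centering
\begin{tabular}{l|c}
Method & Guarantee\\ \hline
Midpoint (see \cite{ABV09}) & $K$\\
Scenario aggregation \cite{CG} & $\varepsilon K$\\
Local search (Theorem~\ref{main}) & $\cO(\log^{3/2}K)$\\ \hline
Inapproximability \cite{KZ} & $\cO(\log^{1-\varepsilon}K)$
\end{tabular}
\caption{Min-max regret spanning tree with an unbounded number of scenarios.}\label{tab}
\end{table}

In this paper we give an $\cO(\log^{3/2}K)$-approximation, see Table~\ref{tab}. The main tool is a lemma on exchanges of one or two edges between spanning trees. This lemma loses a factor of $\log K$, and replacing the maximum by a smooth function loses another. To stay below $\log^2K$, we run the search in two phases with different objectives. Unlike the reduction in \cite{CG}, the argument is specific to spanning trees.

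Several ingredients are classical. Our single exchanges are the symmetric exchanges of Brualdi \cite{Bru}. Exponential potentials and $p$-norms are standard substitutes for a maximum in load balancing (see, e.g., \cite{AAFPW}), and searching with an auxiliary objective is known as non-oblivious local search \cite{KMSV}.

Section~\ref{exch} develops the exchange lemmas. Section~\ref{approx} describes and analyzes the algorithm, and Section~\ref{conc} closes with open questions.

\section{Edge Exchanges}\label{exch}

We may assume $n,K\ge4$. Logarithms are binary, and $p=\lceil\log K\rceil$. The \emph{deficit} $d(B,S)$ of a spanning tree $B$ on $S\subseteq E$ is the number of components of $(V,B\cap S)$ minus the number of components of $(V,S)$. Equivalently, it is the rank of $S$ minus $|B\cap S|$. Kruskal's tree has no deficit on the level sets $E_c(t)=\{e:c(e)\le t\}$, which gives the well-known formula
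\begin{equation}\label{int}
\reg_c(B)=\int_\R d(B,E_c(t))\,dt .
\end{equation}
Put $d_i(B,t)=d(B,E_{c_i}(t))$, and call $O_i(B)=\{t:d_i(B,t)>0\}$ the set of \emph{open levels} of $B$. Its length satisfies $|O_i(B)|\le R_i(B)$.

Let $T$ be another spanning tree. The \emph{$T$-path} of an edge is the path in $T$ between its ends. A \emph{$T$-exchange} at $B$ consists of one or two pairs $(g,f)$, where $g\in B\setminus T$ and $f\in T\setminus B$ lies on the $T$-path of $g$, such that replacing each $g$ by its $f$ gives a spanning tree $B'$. It changes every deficit by at most $2$, and
\begin{equation}\label{up}
d(B',S)-d(B,S)\le\#\{\text{pairs }(g,f): g\in S,\ f\notin S\}.
\end{equation}
If $d(T,S)=0$, then the $T$-path of every $g\in S$ lies in $S$, and the right-hand side is zero. So a $T$-exchange can increase a deficit only where $T$ has one. The next example shows why we allow two pairs.

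\begin{example}
Let $T$ be the path $a,v_1,\dots,v_{2k},z$. Let $B$ consist of $az$, the edges $av_j$ for odd $j$, and the edges $v_jz$ for even $j$. For $W=\{az\}\cup\{v_{2j-1}v_{2j}:j\in[k]\}$ we have $d(B,W)=k$ and $d(T,W)=1$. A $T$-exchange with one pair can insert $v_{2j-1}v_{2j}$ only by removing $az$, which does not lower the deficit. For $k\ge2$, the two pairs $(av_3,v_1v_2)$ and $(v_2z,v_3v_4)$ lower it by $2$.
\end{example}

In general there are many such exchanges, and they can be assigned to disjoint node sets. An edge \emph{leaves} $U\subseteq V$ if exactly one of its ends is in $U$.

\begin{lemma}\label{regions}
For every $W\subseteq E$ there are at least $d(B,W)/3-d(T,W)$ disjoint node sets $U$, each with a $T$-exchange at $B$ whose pairs $(g,f)$ have the following properties: $g\notin W$, $f\in W$, the edge $g$ leaves $U$, and $f$ is the first edge leaving $U$ when the $T$-path of $g$ is traversed from its end in $U$.
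\end{lemma}
\begin{proof}
Call the components of $(V,(B\cap W)\cup(T\setminus W))$ \emph{regions}. Their number is at least
\[ n-|B\cap W|-|T\setminus W|=1+d(B,W)-d(T,W). \]
If there is only one, there is nothing to prove. Edges of $B$ that leave a region are not in $W$, and edges of $T$ that leave a region are in $W$.

Fix a region $U$. For $f\in T$ leaving $U$, let $\beta(f)$ be the first edge leaving $U$ on the $B$-path of $f$, starting in $U$. For $g\in B$ leaving $U$, define $\varphi(g)$ in the same way on the $T$-path of $g$. Let $X_U\neq\emptyset$ be the set of all edges $\beta(f)$.

We claim that $\sum_U|X_U|\le2d(B,W)$. Contract in $B$ all edges that have both ends in one region. Let $Y$ be a component of $(V,W)$ that contains $k_Y$ components of $(V,B\cap W)$. It is mapped to at most $k_Y$ nodes, which we call its terminals. Consider the smallest subtree containing them. Its other nodes have degree at least $2$, so the degrees of the terminals in this subtree sum to at most $2(k_Y-1)$. If $f\in T$ leaves $U$, then both ends of $f$ lie in one such $Y$, and $\beta(f)$ is an edge of its subtree incident with a terminal inside $U$. Hence $\sum_U|X_U|\le\sum_Y2(k_Y-1)=2d(B,W)$.

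At most $2d(B,W)/3$ regions therefore have $|X_U|\ge3$, and it suffices to find an exchange when $|X_U|\le2$. If some $g\in X_U$ lies on the $B$-path of $\varphi(g)$, take the single pair $(g,\varphi(g))$. Otherwise $\beta(\varphi(g))\ne g$ for all $g\in X_U$, so $X_U=\{g_1,g_2\}$. The $B$-path of $\varphi(g_1)$ then contains $g_2$ but not $g_1$, and that of $\varphi(g_2)$ contains $g_1$ but not $g_2$. Replacing $g_2$ by $\varphi(g_1)$ gives a tree and leaves the latter path intact, so we can next replace $g_1$ by $\varphi(g_2)$. Thus $(g_1,\varphi(g_1)),(g_2,\varphi(g_2))$ is a $T$-exchange.
\end{proof}

The directed path in $T$ from the end of $g$ in $U$ up to and including $f$ is the \emph{handle} of the pair. All its edges have their tails in $U$. Hence a directed edge lies on the handles of at most one of the exchanges in Lemma~\ref{regions}. To use this, we describe the pairs counted in \eqref{up} by a small number of paths.

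\begin{lemma}\label{gaps}
For every $S\subseteq E$ there are at most $4d(T,S)$ directed paths in $T$, called the \emph{gaps} of $S$, such that the following holds. Let $P$ be the $T$-path of an edge of $S$, traversed in either direction.
\begin{itemize}
\item[(a)] Every edge of $P$ outside $S$ lies on a gap that is a subpath of $P$.
\item[(b)] The first edge of $P$ outside $S$, if there is one, is the first edge of a gap.
\end{itemize}
\end{lemma}
\begin{proof}
Consider a component of $(V,S)$, and call the $k$ components of $(V,T\cap S)$ inside it \emph{cells}. Contract these cells in $T$ and take the smallest subtree containing them. Cutting it at the cells and at all nodes of degree at least $3$ gives at most $2(k-1)$ segments, each of which is a path in $T$. The gaps are these segments, in both directions and for all components. As the numbers $k-1$ sum to $d(T,S)$, there are at most $4d(T,S)$ gaps.

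The path $P$ joins cells of one component. It thus consists of whole segments and of paths inside cells, and the latter lie in $S$. This gives (a). The edge by which $P$ leaves its first cell is not in $S$ and starts a segment, which gives (b).
\end{proof}

We now treat all scenarios and levels at once. \emph{Prices} are step functions $\alpha_i:\R\to[1/K,\infty)$, $i\in[K]$. They define
\[ \alpha(B)=\sum_{i}\int\alpha_i(t)\,d_i(B,t)\,dt
\qquad\text{and}\qquad w(e)=\sum_i\int_0^{c_i(e)}\alpha_i(t)\,dt. \]
Any two spanning trees satisfy $\alpha(B)-\alpha(B')=w(B)-w(B')$. In particular, $\reg_w(T)\le\alpha(T)$, and $\reg_w(T)=0$ if $T$ minimizes $\alpha$. For an exchange from $B$ to $B'$ we write $\Delta_i(t)=d_i(B',t)-d_i(B,t)$, and define its \emph{gain} and \emph{variation} as
\[ \gamma=-\sum_i\int\alpha_i\Delta_i,\qquad v=\sum_i\int\alpha_i|\Delta_i|. \]
Since $\alpha_i\ge1/K$, we have $\int|\Delta_i|\le Kv$ for all $i$.

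\begin{lemma}\label{key}
There is an absolute constant $C\ge1$ with the following property. Let $0<\theta\le1/4$ and $\alpha(T)\le50$. If every $T$-exchange at $B$ satisfies
\begin{equation}\label{hyp}
\gamma\le\theta v\min\{1,Kv\}+n^{-2},
\end{equation}
then $\alpha(B)\le C\big(1+\theta p+(p+\log\log n)\reg_w(T)\big)$.
\end{lemma}
\begin{proof}
Let $W_t=E_w(t)$, and let $\mathcal P_t$ be the family of exchanges that Lemma~\ref{regions} gives for $W_t$, using the same family for equal sets. By \eqref{int},
\begin{equation}\label{count}
\alpha(B)\le\alpha(T)+\reg_w(B)\le50+3\reg_w(T)+3\int|\mathcal P_t|\,dt.
\end{equation}
Every pair of an exchange in $\mathcal P_t$ has $w(f)\le t<w(g)$, and the gain is the sum of the differences $w(g)-w(f)$. So if the gain is at most $b$, then
\begin{equation}\label{span}
t-b<w(f)\le t<w(g)\le t+b .
\end{equation}
Exchanges with $\gamma\le2n^{-2}$ thus occur only when $t$ lies at most $2n^{-2}$ below the weight of an edge of $B$. As $|\mathcal P_t|\le n$, they contribute at most $2$ to the integral in \eqref{count}. We discard them.

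For a remaining exchange let $u=\sum_i\int\alpha_i\max\{\Delta_i,0\}$. Then $v=\gamma+2u$, and $u\le2\alpha(T)\le100$ by \eqref{up}. From \eqref{hyp} we get $\gamma\le2\theta v\min\{1,Kv\}\le v/2$. Hence $\gamma\le2u\le200$ and $v\le4u$. Substituting back gives $\gamma\le8\theta u$ and $\gamma\le8Ku^2$, that is,
\begin{equation}\label{rho}
u\ge\rho(\gamma):=\max\Big\{\frac{\gamma}{8\theta},\sqrt{\frac{\gamma}{8K}}\Big\}.
\end{equation}
Let $I(a,b)$ be the contribution to the integral of the remaining exchanges with gain in $(a,b]$. We show that
\begin{equation}\label{class}
I(a,b)\le8\reg_w(T)+800\,b/\rho(a).
\end{equation}

Call such an exchange in $\mathcal P_t$ \emph{exceptional} if one of its handles contains the first directed edge of a gap of $W_{t-b}$ or of $W_{t+b}$. At most $4d(T,W_{t-b})+4d(T,W_{t+b})$ exchanges in $\mathcal P_t$ are exceptional. By \eqref{int}, they contribute at most $8\reg_w(T)$.

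For a directed path $\Pi$ in $T$, consider all edges $g\in E$ whose $T$-path, suitably directed, contains $\Pi$. For each of them take the largest $w$-weight among $g$ and the edges preceding $\Pi$ on this path. Let $\tau(\Pi)$ be the smallest of these values. Now let $(g,f)$ be a pair of a non-exceptional exchange in $\mathcal P_t$, and let $\Pi$ be a subpath of the $T$-path of $g$ that contains $f$ and is directed like the handle. We claim that
\begin{equation}\label{tau}
t-b<\tau(\Pi)\le t+b.
\end{equation}
By \eqref{span}, $g\in W_{t+b}$. The handle lies in $W_{t+b}$ as well, since otherwise Lemma~\ref{gaps}(b) would make the exchange exceptional. As the handle contains all edges preceding $\Pi$, the upper bound follows. Suppose that $\tau(\Pi)\le t-b$. Then some edge of $W_{t-b}$ has a $T$-path that contains $\Pi$ and stays in $W_{t-b}$ before $\Pi$. By \eqref{span}, $f\notin W_{t-b}$. So the first edge of that path outside $W_{t-b}$ lies on $\Pi$, no later than $f$, and hence on the handle. By Lemma~\ref{gaps}(b) the exchange is exceptional, a contradiction. This proves \eqref{tau}.

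Fix a level set $S=E_{c_i}(r)$ of a scenario. By Lemma~\ref{gaps}(a), each pair with $g\in S$ and $f\notin S$ can be charged to a gap $\Pi$ of $S$ that contains $f$ and is a subpath of the directed $T$-path of $g$. The first edge of $\Pi$ lies on the handle, so for each $t$ the gap is charged by at most two pairs. By \eqref{tau}, non-exceptional exchanges charge it only for $t$ in an interval of length $2b$. Now sum $u$ over the non-exceptional exchanges and integrate over $t$. By \eqref{up}, the result is at most
\[ \sum_i\int\alpha_i(r)\cdot4d_i(T,r)\cdot2\cdot2b\;dr=16\,b\,\alpha(T)\le800\,b. \]
Together with \eqref{rho}, this gives \eqref{class}.

It remains to cover $(2n^{-2},200]$ by intervals $(a,b]$. Above $K^{-4}$ we use $\cO(p)$ intervals with $b=2a$, each with $b/\rho(a)\le16\theta$. Below $K^{-4}$ we use $(b_{j+1},b_j]$, where $b_0=K^{-4}$ and $b_{j+1}=b_j^{3/2}$. Here $\cO(\log\log n)$ intervals suffice, and
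\[ \sum_j\frac{b_j}{\rho(b_{j+1})}\le\sqrt{8K}\sum_{j\ge0}K^{-(3/2)^j}=\cO(1). \]
Adding up \eqref{class} and inserting the sum into \eqref{count} completes the proof.
\end{proof}

\section{Min-Max Regret Approximation}\label{approx}

Until the proof of Theorem~\ref{main}, let the costs be scaled so that $\OPT\le1$. Let $T^*$ be an optimal tree and $O_i^*=O_i(T^*)$, so that $|O^*_i|\le1$.

The idea is as follows. By \eqref{int}, regret is the area under the deficit curve. The first phase makes this area narrow: it finds a tree whose open levels have length $\cO(p)$ in every scenario, although its regret may be of order $p^3$. The second phase lowers the deficit on these levels. Exchanges towards $T^*$ can remove much area at once, but each adds at most $2$. The area that appears on other levels is never removed, and we only bound its total. Balancing the two parts gives $p^{3/2}$.

Two spanning trees $B,B'$ are \emph{neighbors} if $|B'\setminus B|\le2$. We call $B$ a \emph{local optimum} of a function $\Phi\ge0$ if $\Phi(B')\ge\Phi(B)-n^{-2}$ for all neighbors $B'$. Local search evaluates $\Phi$ up to an error of $n^{-2}/8$, and moves to a neighbor whenever the computed value drops by at least $n^{-2}/2$. Started at $B$, it never increases $\Phi$ and reaches a local optimum within $4n^2\Phi(B)$ steps. To verify \eqref{hyp} at a local optimum, it suffices to show
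\begin{equation}\label{desc}
\Phi(B')-\Phi(B)\le-\gamma+\theta v\min\{1,Kv\}.
\end{equation}

Our objectives are built from the average regret $\bar R=\frac1K\sum_iR_i$ and two smooth versions of the maximum. Let $\smax(x)=\ln\sum_ie^{x_i}$, with weights $\lambda_i=e^{x_i-\smax(x)}$ that sum to $1$. The entropy of $\lambda$ is at most $\ln K\le p$, and $e^z\le1+z+z^2$ for $|z|\le1$. Hence, if all $|z_i|\le1$,
\begin{equation}\label{sm}
\max_ix_i\le\smax(x)\le p+\sum_i\lambda_ix_i,\qquad
\smax(x+z)-\smax(x)\le\sum_i\lambda_i(z_i+z_i^2).
\end{equation}
For the $p$-norm of a positive vector $x$ we use the weights $\nu_i=(x_i/\|x\|_p)^{p-1}$. H\"older's inequality and the concavity of the $p$-th root give, for $x'\ge0$,
\begin{equation}\label{pn}
\sum_i\nu_ix_i=\|x\|_p,\qquad\sum_i\nu_i\le2,\qquad
\|x'\|_p-\|x\|_p\le\sum_i\nu_i\frac{x_i}{p}\Big(\Big(\frac{x'_i}{x_i}\Big)^p-1\Big).
\end{equation}

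For the first phase, set $A=2C+3$, $M=24Ap^2$, and
\[ H_i(B)=p+\int d_i(B,t)^{1/p}\,dt,\qquad \Phi_1=\|H\|_p+\smax(R/M)+\bar R . \]

\begin{lemma}\label{phase1}
If $B$ is a local optimum of $\Phi_1$ with $\Phi_1(B)\le2Ap$, then $\Phi_1(B)\le Ap$.
\end{lemma}
\begin{proof}
Write $O_i,d_i,H_i$ for the values at $B$, and let $\nu$ and $\lambda$ be the weights of $H(B)$ and $R(B)/M$. Choose the prices
\[ \alpha_i(t)=\frac1K+\frac{\lambda_i}{M}+
\begin{cases}\nu_i\,d_i(t)^{1/p-1}/p&\text{if }t\in O_i,\\ 23\nu_i&\text{otherwise.}\end{cases} \]
Then $\alpha(T^*)\le48$. Next raise $\alpha_i$ by a large constant outside $O_i\cup O^*_i$, which changes neither $\alpha(B)$ nor $\alpha(T^*)$. Let $T$ minimize $\alpha$. Then $\alpha(T)\le48$ and $\reg_w(T)=0$. If the constant is large enough, also $O_i(T)\subseteq O_i\cup O_i^*$.

Consider a $T$-exchange. By \eqref{up}, $\Delta_i$ vanishes outside $O_i\cup O_i^*$, so the raise does not affect $\gamma$ or $v$. From $|O_i|\le H_i\le2Ap$ we get $\int|\Delta_i|\le2(2Ap+1)\le6Ap$. Put $\theta=1/(4p)$ and $z_i=\frac1M\int\Delta_i$. Then $|z_i|\le\theta\min\{1,Kv\}$ and $\sum_i\lambda_i|z_i|\le v$. By \eqref{sm}, the term $\smax(R/M)$ increases by at most $\sum_i\lambda_iz_i+\theta v\min\{1,Kv\}$.

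For the norm, let $\tilde H_i=p+\int_{O_i}(d_i+\Delta_i)^{1/p}$. The ratio $\tilde H_i/H_i$ is an average of the number $1$, with weight $p$, and the numbers $(1+\Delta_i/d_i)^{1/p}$, with density $d_i^{1/p}$. Thus $(\tilde H_i/H_i)^p\le3$, and Jensen's inequality gives
\[ (\tilde H_i/H_i)^p\le1+\frac1{H_i}\int_{O_i}d_i^{1/p-1}\Delta_i. \]
Moreover, $H_i(B')\le\tilde H_i+h_i$, where $h_i=\int_{\R\setminus O_i}\Delta_i\in[0,2]$. As $\tilde H_i\ge p$,
\[ (\tilde H_i+h_i)^p-\tilde H_i^p\le ph_i(\tilde H_i+2)^{p-1}\le3e^2ph_iH_i^{p-1}\le23\,ph_iH_i^{p-1}. \]
By \eqref{pn}, $\|H\|_p$ increases by at most $\sum_i\nu_i\big(\frac1p\int_{O_i}d_i^{1/p-1}\Delta_i+23h_i\big)$. Together with the change of $\bar R$, the linear terms in our two bounds add up to $-\gamma$. This proves \eqref{desc}, and Lemma~\ref{key} yields $\alpha(B)\le2C$. Finally,
\[ \alpha(B)=\frac1p\sum_i\nu_i(H_i-p)+\sum_i\lambda_i\frac{R_i(B)}M+\bar R(B), \]
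so \eqref{sm} and \eqref{pn} give $\Phi_1(B)\le p\,\alpha(B)+3p\le Ap$.
\end{proof}

The second phase starts from a tree $B_0$ with $\Phi_1(B_0)\le Ap$. We fix $O_i=O_i(B_0)$ and $s=Ap$, and note that
\begin{equation}\label{start}
|O_i|\le s,\qquad R_i(B_0)\le24A^2p^3,\qquad\bar R(B_0)\le Ap.
\end{equation}
Set $D=16p^{3/2}$ and $\Gamma=3000\,Cp$. Split the regret into an old and a new part,
\[ Q_i(B)=D+\int_{O_i}d_i(B,t)\,dt,\qquad N_i(B)=\int_{\R\setminus O_i}d_i(B,t)\,dt, \]
and define
\[ \Phi_2=F(\|Q\|_p)+\smax(N/8)+\bar R,\qquad
F(q)=\Gamma\Big(\ln\frac qD+\frac{ps}D-\frac{ps}q\Big). \]
On $[D,\infty)$ the function $F$ is nonnegative, increasing and concave, with derivative $F'(q)=\Gamma(q+ps)/q^2$.

\begin{lemma}\label{phase2}
Let $K\ge\log n$. Local search for $\Phi_2$, started at $B_0$, returns a tree $B$ with $\max_iR_i(B)=\cO(p^{3/2})$.
\end{lemma}
\begin{proof}
By \eqref{start} and $N(B_0)=0$, we have $\Phi_2(B_0)=\cO(p(\log p+\sqrt p))=\cO(p^{3/2})$. Hence $N_i(B)\le8\Phi_2(B)=\cO(p^{3/2})$, and it remains to bound $q=\|Q(B)\|_p$. If $q<8D$, we are done. If $F'(q)>1$, then $q<\Gamma+\sqrt{\Gamma ps}=\cO(p^{3/2})$. So assume, for a contradiction, that $q\ge8D$ and $F'(q)\le1$.

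Write $Q_i=Q_i(B)$, let $\nu$ and $\lambda$ be the weights of $Q(B)$ and $N(B)/8$, and put $\eta_i=Q_i/(Q_i+16ps)$. Choose the prices
\[ \alpha_i(t)=\frac1K+\begin{cases}
F'(q)\nu_i&\text{if }t\in O_i\cap O_i^*,\\
F'(q)\nu_i\eta_i&\text{if }t\in O_i\setminus O_i^*,\\
\lambda_i/8&\text{if }t\in O_i^*\setminus O_i,\\
0&\text{otherwise.}\end{cases} \]
Then $\reg_w(T^*)\le\alpha(T^*)\le4$. For a $T^*$-exchange let
\[ y_i=\frac p{Q_i}\Big(\int_{O_i\cap O_i^*}\Delta_i+\eta_i\int_{O_i\setminus O_i^*}\Delta_i\Big),
\qquad z_i=\frac18\int_{O_i^*\setminus O_i}\Delta_i. \]
By \eqref{up}, $\Delta_i\le0$ outside $O_i^*$. Therefore $(Q_i(B')/Q_i)^p\le e^{y_i}$ and $N_i(B')/8\le N_i(B)/8+z_i$. Since $p/Q_i\le1/16$ and $p\eta_i/Q_i\le1/(16s)$, both $|y_i|$ and $|z_i|$ are at most $1/4$. Both are also at most $\frac18\int|\Delta_i|\le Kv/8$. Using \eqref{sm}, \eqref{pn} and the concavity of $F$, we find
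\[ \Phi_2(B')-\Phi_2(B)\le F'(q)\sum_i\nu_i\frac{Q_i}p(y_i+y_i^2)+\sum_i\lambda_i(z_i+z_i^2)+\frac1K\sum_i\int\Delta_i. \]
The linear terms add up to $-\gamma$, and their absolute values add up to at most $v$. So \eqref{desc} holds with $\theta=1/4$. As $\log\log n\le p$, Lemma~\ref{key} gives $\alpha(B)\le10\,Cp$.

On the other hand, let $J=\{i:Q_i\ge q/4\}$. We have $\sum_{i\notin J}\nu_iQ_i\le qK4^{-p}\le q/2$, and thus $\sum_{i\in J}\nu_iQ_i\ge q/2$. Every $i\in J$ satisfies $Q_i-D\ge Q_i/2$ and $\eta_i\ge q/(64(q+ps))$. Hence
\[ \alpha(B)\ge F'(q)\sum_{i\in J}\nu_i\eta_i(Q_i-D)
\ge\frac{\Gamma(q+ps)}{q^2}\cdot\frac q{64(q+ps)}\cdot\frac q4=\frac\Gamma{256}>10\,Cp, \]
which is the desired contradiction.
\end{proof}

If $K<\log n$, the term $\log\log n$ in Lemma~\ref{key} may dominate. In this case we can afford to guess levels at which $T^*$ has no deficit. We use the following result of Linial, Luby, Saks and Zuckerman \cite{LLSZ}: given $\ell$, $K$ and $\delta\in(0,1)$, one can deterministically construct, in time polynomial in $\ell K/\delta$, a subset of $[\ell]^K$ that meets every product set $X_1\times\dots\times X_K\subseteq[\ell]^K$ of size at least $\delta\ell^K$.

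\begin{lemma}\label{few}
Let $K<\log n$. A tree $B$ with $\max_iR_i(B)=\cO(p)$ can be found in polynomial time.
\end{lemma}
\begin{proof}
For $\sigma\in\{0,\frac1m,\dots,4-\frac1m\}^K$, call the sets $E_{c_i}(t)$ with $t\in\sigma_i+4\mathbb Z$ \emph{grid sets}. Call a tree \emph{$\sigma$-tight} if it has no deficit on them. The set $O_i^*$ consists of at most $m$ intervals of total length at most $1$, so it contains at most $2m$ multiples of $1/m$. The vectors $\sigma$ for which $T^*$ is $\sigma$-tight therefore form a product set of density at least $2^{-K}\ge1/n$. We try all vectors in the set from \cite{LLSZ} and return the best tree found. Consider a vector for which $T^*$ is $\sigma$-tight.

There are at most $K(m+1)$ distinct grid sets. Minimizing the sum of their deficits is a minimum spanning tree problem, and yields a $\sigma$-tight tree. From there we run local search for $\Phi_3=\smax(R/32)+\bar R$, restricted to $\sigma$-tight trees. For each $t\in\sigma_i+4\mathbb Z$, every such tree has as many edges with $c_i$-cost in $(t,t+4]$ as a minimum spanning tree for $c_i$. This has two consequences. First, $R_i\le4n$, so the search takes polynomial time. Second, the edges removed and inserted in a step can be paired within these intervals, so $\int|\Delta_i|\le8$.

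Let $B$ be the resulting tree and $\lambda$ the weights of $R(B)/32$. Take the prices $\alpha_i=1/K+\lambda_i/32$, raised by a large constant wherever $E_{c_i}(t)$ is a grid set. A minimizer $T$ of $\alpha$ is then $\sigma$-tight, with $\alpha(T)\le\alpha(T^*)\le2$ and $\reg_w(T)=0$. By \eqref{up}, every $T$-exchange at $B$ leads to a $\sigma$-tight tree. Applying \eqref{sm} with $z_i=\frac1{32}\int\Delta_i$, where $|z_i|\le\frac14\min\{1,Kv\}$, gives \eqref{desc} with $\theta=1/4$. Lemma~\ref{key} yields $\alpha(B)=\cO(p)$, and by \eqref{sm} we have $\max_iR_i(B)\le32(p+\alpha(B))=\cO(p)$.
\end{proof}

It remains to find the right scaling.

\begin{theorem}\label{main}
There is a deterministic polynomial-time $\cO(\log^{3/2}K)$-approximation algorithm for the min-max regret spanning tree problem with $K$ scenarios.
\end{theorem}
\begin{proof}
Let $Z$ be the maximum regret of the midpoint solution. As this tree minimizes $\sum_iR_i$, we have $\OPT\le Z\le K\cdot\OPT$. If $Z=0$, we stop. Otherwise we perform stages $j=0,\dots,p$, where stage $j$ uses the costs $2^jc_i/Z$, and return the best tree found. Let $j^*\le p$ be the largest $j$ with $Z/2^j\ge\OPT$. The scaled optimum is at most $1$ in all stages $j\le j^*$, and $Z/2^{j^*}<2\,\OPT$. So it suffices to find a tree of scaled regret $\cO(p^{3/2})$ in stage $j^*$.

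If $K<\log n$, each stage runs the algorithm of Lemma~\ref{few}, skipping vectors $\sigma$ that admit no $\sigma$-tight tree.

If $K\ge\log n$, each stage first runs local search for $\Phi_1$. It starts from the first-phase tree of the previous stage, or from the midpoint solution if $j=0$. It then runs the second phase with the result as $B_0$. In stage $0$, the midpoint solution has $\Phi_1\le3p+4\le Ap$. Doubling all costs at most doubles $\Phi_1$. By induction and Lemma~\ref{phase1}, the first phase thus ends with $\Phi_1\le Ap$ in every stage $j\le j^*$, and Lemma~\ref{phase2} applies in stage $j^*$. In every stage, including those after $j^*$, the first phase has $\Phi_1\le2^pAp$. Hence all searches start at values that are polynomial in $K$, and the total running time is polynomial.
\end{proof}

The result carries over to the generalized regret objective of \cite{CG}.

\begin{corollary}
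Given numbers $b_i\le opt(c_i)$, the problem of minimizing $\max_i(c_i(B)-b_i)$ over spanning trees has a polynomial-time $\cO(\log^{3/2}K)$-approximation.
\end{corollary}
\begin{proof}
We have $c_i(B)-b_i=R_i(B)+(opt(c_i)-b_i)$. The optimal value is at least $\OPT$ and at least $\max_i(opt(c_i)-b_i)$, so the tree from Theorem~\ref{main} suffices.
\end{proof}

\section{Conclusions}\label{conc}

Local search with two-edge exchanges approximates the min-max regret spanning tree problem within $\cO(\log^{3/2}K)$. This replaces the guarantee $\varepsilon K$ of scenario aggregation by a bound within a factor $\log^{1/2+\varepsilon}K$ of the known inapproximability result.

We do not know whether $\cO(\log K)$ is possible. The remaining loss comes from the factor $p$ in Lemma~\ref{key}, where each order of magnitude of the gain is counted separately. It is also open whether the same guarantee holds for all matroids, since Lemmas~\ref{regions} and~\ref{gaps} rely on paths in trees.

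\end{document}
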